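# Proportional Polling Without Timescale Separation: The Two-Timescale Learning Automaton at All Step Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We analyze the two-timescale Learning Automaton (LA) of Yazidi, Hammer and Leslie for the Non-linear Stochastic Proportional Polling (NSPP) problem over the whole range of its tuning parameters. The automaton estimates rewards with step $\alpha$, moves its polling probabilities with step $\theta$, and explores with probability $\epsilon$. Its existing theory requires $\epsilon>0$, $\alpha\to0$ and $\theta/\alpha\to0$. We prove three results. First, for $\epsilon>0$ and all admissible constant steps, the long-run mean squared error is of exact order $\min(\alpha,\theta)$, whatever the ratio $\theta/\alpha$. Second, the automaton converges almost surely for every monotone ratio, provided that the smaller step satisfies the Robbins–Monro conditions. An oscillating ratio can prevent convergence. Third, for $\epsilon=0$ there is a sharp threshold at the smallest reward probability $m$. If $\alpha<m$, the same error law holds. If $\alpha>m$, the automaton spends asymptotically all of its time neglecting some action, however small $\theta$ is.**

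Keywords: *Learning Automata, Proportional Polling, Two-timescale Learning, Lyapunov Functions, Forced Exploration*.

## I. Introduction

In the NSPP problem, an LA repeatedly polls one of $n$ actions. An action polled with probability $x_i$ is rewarded with an unknown probability $p_i(x_i)$, which decreases in $x_i$. The goal is the vector $x^{opt}$ at which $x_i$ is proportional to $p_i(x_i)$.

The scheme of Papadimitriou and Maritsas [2] keeps moving averages of the rewards, with step $\alpha$, and polls in proportion to them. Yazidi, Hammer and Leslie [1] instead let the polling vector follow the averages with a second step $\theta$, and they add uniform exploration. They prove convergence when both steps vanish and $\theta/\alpha\to0$.

The simulations in [1] lie outside this theorem. The steps are constant, the ratio $\theta/\alpha$ reaches $1/3$, and $\alpha$ ranges over the entire unit interval. The automaton nevertheless works well. This leads to our question: *which of its three safeguards, namely separated timescales, a small estimation step and forced exploration, does the automaton need?*

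Our answer has three parts.

1) With exploration, neither of the first two is needed. The error is of order $\min(\alpha,\theta)$, from above and below, with the same constants for all step sizes (Theorem 1). This includes $\alpha=1$, where each estimate is just the last response, and the reversed order $\theta\gg\alpha$.
2) For time-varying steps, monotonicity of $\theta_t/\alpha_t$ can replace separation (Theorem 2), but some condition on the ratio is necessary (Proposition 3).
3) Exploration is unnecessary if $\alpha<\min_i p_i(1)$ and necessary if $\alpha>\min_i p_i(1)$ (Theorem 3). The threshold does not depend on $\theta$, and it is set by the rewards at the vertices of the simplex rather than at $x^{opt}$.

Section II discusses earlier work, and Section III fixes the model. Section IV proves the theorems. Section V compares the two automata, and Section VI concludes.

## II. Preliminaries

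The proof in [1] uses the method of Borkar [3], which treats each variable as if the other were frozen or equilibrated. Quantitative versions of this method also rely on separation. For non-linear schemes with constant steps $\theta\le\alpha$, Lamouri et al. [4] bound the mean squared error by $O(\alpha+\theta^2/\alpha^2)$, which does not vanish at a fixed ratio. Bounds of the form $O(\theta+\alpha^2)$ are known for linear schemes [5] and for a class of non-linear ones [6]. For separated decreasing steps, the order $\theta$ is attained under local linearity conditions [7], [8]. Chandak [9] allows steps of the same order if their ratio is small enough.

These works treat much more general recursions than ours. For the polling automaton, we remove the terms in $\alpha$ and $\theta/\alpha$, remove every restriction on the ratio, and give a matching lower bound. For small ratios we adapt the classical decoupling change of variables, as used by Konda and Tsitsiklis [10].

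Our Lyapunov function follows the passivity approach of Fox and Shamma [11]. Park et al. [12] and Arcak and Martins [13] use Legendre transforms for payoffs that are smoothed at a constant rate, and Jeng and Martins [14] allow a common state-dependent rate. A related energy argument for traffic flows appears in [15]. In our setting, each estimate has its own state-dependent rate, because only the polled action is observed. We absorb these rates by a change of coordinates, and we regularize the Legendre transform to allow flat reward functions.

The tendency of a learner to abandon an action after bad luck is known as the hot stove effect [16]. Lamberton et al. [17] study step sizes under which the reward–inaction automaton is trapped. We know of no earlier threshold of this kind for the automaton of [1].

## III. Problem Formulation

### A. The automaton

Let $n\ge2$ and $\epsilon\in[0,1)$, and put
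$$w(r)=\epsilon/n+(1-\epsilon)r,\qquad q_i=p_i\circ w,\qquad m=\min_i q_i(1).$$
We assume that each $p_i$ is non-increasing and $\ell$-Lipschitz, and that $0<q_i<1$ on $[0,1]$. For $\epsilon>0$, this follows from the hypothesis of [1] that the $p_i$ are Lipschitz and strictly decreasing.

The state is $z=(x,y)$, where $x$ is a probability vector and $y\in[0,1]^n$ is the vector of estimates, written $\hat p$ in [1]. The initial state is arbitrary with positive coordinates. At time $t$, action $i$ is polled with probability $w_i=w(x_i)$ and returns $v\sim\mathrm{Bernoulli}(q_i(x_i))$. With $I_i$ the indicator that $i$ is polled and $S=\sum_jy_j$, the next state is
$$y_i^+=y_i+\alpha I_i(v-y_i),\qquad x_i^+=x_i+\theta(y_i-Sx_i).\tag{1}$$
The admissible steps are $\alpha\in(0,1]$ and $\theta\in(0,1/n]$. Since $S\le n$,
$$x_i^+\ge(1-n\theta)x_i+\theta y_i.\tag{2}$$
Throughout, $\gamma=\min(\alpha,\theta)$ and $\kappa=\theta/\alpha$.

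Write $q(x)=(q_i(x_i))_i$, $W=\mathrm{diag}(w_i)$ and $\Pi(x)=\mathrm{Id}-x\mathbf 1^\top$, and define
$$a=\Pi(x)y=y-Sx,\qquad e=y-q(x),\qquad b=-We.$$
The increments in (1) are then $\Delta x=\theta a$ and $\Delta y=\alpha(b+\xi)$, where $\xi$ is a bounded martingale difference.

The norm $|\cdot|$ is Euclidean. Unless stated otherwise, the positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $n$, $\epsilon$ and the $p_i$. For a function $F$ of the state, let
$$\mathcal DF(z)=E[F(z^+)-F(z)\mid z],\qquad \langle F\rangle=\limsup_{T\to\infty}\frac1T\sum_{t<T}EF(z(t)).$$
For constant steps, telescoping gives the rule
$$F\ge0\ \text{ and }\ \mathcal DF\le F_1-F_2\quad\Longrightarrow\quad\langle F_2\rangle\le\langle F_1\rangle.\tag{3}$$

### B. Characterization of the fixed point

Let $Q(x)=\sum_iq_i(x_i)$ and $f(x)=q(x)-Q(x)x$. Brouwer's theorem, applied to $q/Q$, gives $x^*$ with $f(x^*)=0$. Its coordinates are at least $m/n$. This is the limit point in [1], and it equals $x^{opt}$ when $\epsilon=0$. Put
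$$y^*=q(x^*),\qquad u=x-x^*,\qquad \mathcal E_T=\frac1T\sum_{t<T}E|u(t)|^2.$$
Let $(u,u')_*=\sum_iu_iu_i'/x_i^*$, with associated norm $\|\cdot\|_*$.

**Lemma 1.** *We have $(u,f(x))_*\le-m|u|^2$, so $x^*$ is unique. Moreover, $|u|+|y-y^*|\asymp|a|+|e|$.*

*Proof.* Monotonicity gives $u_iq_i(x_i)\le u_iq_i(x_i^*)=u_ix_i^*Q(x^*)$. Since $\sum_iu_i=0$,
$$(u,f(x))_*=\sum_i\frac{u_iq_i(x_i)}{x_i^*}-Q(x)\|u\|_*^2\le-m|u|^2.$$
Hence $|u|\le C|f(x)|$. The identity $a=f(x)+\Pi(x)e$ now gives $|u|\le C(|a|+|e|)$, and $|y-y^*|\le|e|+\ell|u|$. Conversely, $a$ and $e$ are Lipschitz and vanish at $(x^*,y^*)$. □

## IV. The Automaton at Arbitrary Step Sizes

### A. A Lyapunov function for every ratio

We begin with the coupled mean dynamics
$$\dot x=\theta a,\qquad\dot y=\alpha b.\tag{4}$$
Set $\eta=m/(8n)$ if $\epsilon=0$, and $\eta=\min(m/8,\epsilon)/n$ otherwise. Let $\delta=\eta^2/2$. Call a state *regular* if $S\ge\eta$ and all $x_i\ge\eta$. At a regular state all $w_i\ge\eta$ as well.

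Introduce the coordinate $\psi(r)=(1-\epsilon)r+(\epsilon/n)\ln r$, for which $\psi'(r)=w(r)/r$. The function $g_i=q_i\circ\psi^{-1}$, extended to $\mathbb R$ by its end values, is non-increasing and $\ell$-Lipschitz. Define
$$G_i(s,y_i)=\max_{d\in\mathbb R}\int_0^d\big(y_i-g_i(s-r)-\delta r\big)\,\mathrm dr,\qquad G(x,y)=\sum_iG_i(\psi(x_i),y_i).$$

**Lemma 2.** *We have $G\asymp|e|^2$, and $\nabla G$ is Lipschitz wherever the $x_i$ are bounded away from zero. At a regular state, $|\nabla G|\le C|e|$ and, for every $\omega\in\mathbb R^n$,*
$$\nabla_xG\cdot\omega+\nabla_yG\cdot b\le-\sum_i\frac{b_i\omega_i}{x_i}+\frac S4\sum_i\frac{\omega_i^2}{x_i}-\frac\eta2G.\tag{5}$$

*Proof.* For $s=\psi(x_i)$, the integrand equals $e_i$ at $r=0$ and decreases with slope between $-\delta-\ell$ and $-\delta$. The maximizer $d_i$ is its unique zero. It is Lipschitz in $(s,y_i)$, has the sign of $e_i$, and satisfies
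$$\delta|d_i|\le|e_i|\le(\delta+\ell)|d_i|,\qquad \delta d_i^2/2\le G_i\le d_ie_i.$$
Differentiating at the maximizer gives $\partial_{y_i}G_i=d_i$ and $\partial_sG_i=g_i(s-d_i)-g_i(s)=e_i-\delta d_i$. This proves every assertion except (5).

The left side of (5) equals
$$-\sum_i\frac{b_i\omega_i}{x_i}-\delta\sum_i\frac{d_iw_i\omega_i}{x_i}-\sum_iw_id_ie_i.$$
At a regular state $\delta w_i/(Sx_i)\le1/2$, so
$$\frac{\delta w_i|d_i\omega_i|}{x_i}\le\frac{S\omega_i^2}{4x_i}+\frac{\delta^2w_i^2d_i^2}{Sx_i}\le\frac{S\omega_i^2}{4x_i}+\frac12w_id_ie_i.$$
Finally, $\sum_iw_id_ie_i\ge\eta G$. □

Now define
$$K=\frac12\Big(\sum_i\frac{y_i^2}{x_i}-S^2\Big)=\frac12\sum_i\frac{a_i^2}{x_i},\qquad L=\kappa K+G.$$

**Proposition 1.** *For all $\alpha,\theta>0$, solutions of (4) satisfy $\dot L\le-\eta\gamma L/2$ at regular states. Every solution with positive initial coordinates converges to $(x^*,y^*)$.*

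*Proof.* Since $\sum_ia_i=0$ and $y_i/x_i-S=a_i/x_i$,
$$\nabla_xK\cdot a=-\frac12\sum_i\Big(\frac{y_i^2}{x_i^2}-S^2\Big)a_i=-\frac12\sum_i\Big(\frac{y_i}{x_i}+S\Big)\frac{a_i^2}{x_i}\le-SK.$$
Also $\nabla_yK\cdot b=\sum_ia_ib_i/x_i$. Apply (5) with $\omega=\kappa a$. The terms containing $a_ib_i$ cancel, leaving
$$\dot L\le\alpha\Big(-\kappa^2SK+\frac12\kappa^2SK-\frac\eta2G\Big)=-\frac{\theta S}2\kappa K-\frac{\alpha\eta}2G\le-\frac{\eta\gamma}2L.$$

Along a solution, $y_i\ge\min(y_i(0),m)$ and $\dot x_i\ge\theta(y_i-nx_i)$, so $w_i$ is bounded away from zero. It follows that $\liminf y_i\ge m$ and $\liminf x_i\ge m/n$. The solution is therefore eventually regular. Hence $L\to0$, and Lemma 1 gives convergence. □

### B. Drift bounds that are uniform in the steps

For very small or very large $\kappa$, the function $L$ gives too much weight to the noise in the faster variable. We modify it in these two ranges. The appropriate measure of distance is
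$$N^2=|u|^2+(\gamma/\alpha)^2|y-y^*|^2.$$
For constants $\kappa_0\le m^2/(16n^2)$ and $\kappa_1\ge1$, distinguish three cases, each with a set $\Omega$ of states:

- Case I: $\kappa\le\kappa_0$, and $\Omega=\{w_i\ge\eta\text{ for all }i\}$.
- Case II: $\kappa_0<\kappa<\kappa_1$, and $\Omega=\{x_i\ge\eta,\ y_i\ge m/4\text{ for all }i\}$.
- Case III: $\kappa\ge\kappa_1$, and $\Omega=\{y_i\ge m/4\text{ for all }i\}$.

**Proposition 2.** *There are $\kappa_0,\kappa_1$ and functions $U=U_\kappa$ such that $0\le U\le C$, $U\asymp N^2$ on $\Omega$, and, for all admissible steps,*
$$\mathcal DU\le-c\gamma N^2+C\gamma\mathbf 1_{\Omega^c}+C\gamma^2.\tag{6}$$
*In Cases I and II, $|\partial_\kappa U|\le C\min(1,U/\kappa)$. In Case III, $U$ does not depend on $\kappa$.*

*Proof.* Since $N$ is bounded, off $\Omega$ it suffices to show that $\mathcal DU\le C\gamma$.

*Case I.* Here $\gamma=\theta$. The matrix $B(x)=\Pi(x)\,\mathrm{diag}(\max(w_i,\eta))^{-1}$ is bounded and Lipschitz. Put
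$$h=\kappa e,\qquad\tilde u=u+B(x)h,\qquad U=\|\tilde u\|_*^2+|h|^2.$$
Then $U\asymp|u|^2+|h|^2\asymp N^2$ everywhere, and $|\partial_\kappa U|\le C\sqrt U\,|e|$ gives the stated derivative bound. We have
$$\Delta h=-\alpha Wh+\theta\xi+O(\theta\kappa|a|),$$
$$\Delta\tilde u=\theta a+B(x)\Delta h+\big(B(x^+)-B(x)\big)h^+.$$
Both increments are $O(\theta)$, which settles the complement of $\Omega$.

On $\Omega$ we have $\alpha B(x)Wh=\theta\Pi(x)e$. Since $|h^+|\le C\kappa$,
$$\Delta\tilde u=\theta f(x)+\theta B(x)\xi+O(\theta\kappa|a|).$$
Now use $\kappa|a|\le C(\kappa|u|+|h|)$, $|f(x)|\le C|u|$ and Lemma 1:
$$\mathcal DU\le-\theta\Big[(2m-C\kappa)|u|^2-C|u||h|+\Big(\frac{2\eta}\kappa-C\Big)|h|^2\Big]+C\theta^2.$$
For small $\kappa_0$, the bracket is at least $cN^2$.

*Case III.* Here $\gamma=\alpha$. Let $\bar x=y/S$ and $H(y)=G(\bar x,y)$, and let $\bar e,\bar b$ be the values of $e,b$ at $(\bar x,y)$. On $\Omega$ this state is regular.

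The derivative of $\bar x$ in the direction $\bar b$ is $\omega=\Pi(\bar x)\bar b/S$. It satisfies $\sum_i\omega_i=0$ and $\bar b_i=S\omega_i+\bar x_i\sum_j\bar b_j$. Hence $\sum_i\bar b_i\omega_i/\bar x_i=S\sum_i\omega_i^2/\bar x_i$, and (5) gives
$$\nabla H\cdot\bar b\le-c|\bar e|^2\quad\text{on }\Omega.$$
On $\Omega$ we also have $|\nabla H|\le C|\bar e|$. Since $x-\bar x=-a/S$, we have $|e-\bar e|+|b-\bar b|\le C|a|$ there too.

At every state, $a^+=(1-\theta S)a+\Pi(x^+)\Delta y$, and $x^+$ is determined by $z$. Thus
$$\mathcal D|a|^2\le-\theta S|a|^2+C\alpha|a||b|+C\alpha^2.$$
Take $U=\chi H+|a|^2$, where the smooth cutoff $\chi(y)\in[0,1]$ equals $1$ near $\Omega$ and vanishes if some $y_i\le m/8$. Then $\chi H$ has a Lipschitz gradient, so $\mathcal DU\le C\alpha$ everywhere. On $\Omega$, Lemma 1 gives $U\asymp|\bar e|^2+|a|^2\asymp N^2$, and Taylor's formula gives
$$\mathcal DU\le-\alpha\big[c|\bar e|^2-C|\bar e||a|+(\kappa\eta-C)|a|^2\big]+C\alpha^2.$$
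For large $\kappa_1$, the bracket is at least $cN^2$.

*Case II.* With $\kappa_0,\kappa_1$ fixed, $\alpha\asymp\theta\asymp\gamma$. Take $U=\chi L$, where the smooth cutoff $\chi(x)\in[0,1]$ equals $1$ near $\Omega$ and vanishes if some $x_i\le\eta/2$. Its gradient is bounded and Lipschitz uniformly in $\kappa$, so
$$\mathcal DU\le\theta\nabla_xU\cdot a+\alpha\nabla_yU\cdot b+C\gamma^2.$$
On $\Omega$, Lemmas 1 and 2 give $U\asymp N^2$, and Proposition 1 yields (6). Finally, $\partial_\kappa U=\chi K$. □

The next lemma turns an upper bound on $N$ into a lower bound on the polling error.

**Lemma 3.** *For constant steps, if $\langle N^2\rangle\le C_0\gamma$, then $\liminf_T\mathcal E_T\ge c\gamma/C_0$.*

*Proof.* Let $\Pi_*,W_*$ be the values of $\Pi,W$ at $x^*$. We have
$$a=\Pi_*(y-y^*)-Su,\qquad b=-W_*(y-y^*)+O(|u|).$$
Consider
$$\Phi=\frac\gamma\theta u+\frac\gamma\alpha\Pi_*W_*^{-1}(y-y^*),$$
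which satisfies $|\Phi|\le CN$. The terms in $y-y^*$ cancel in its increment:
$$\Delta\Phi=\gamma\Pi_*W_*^{-1}\xi+O(\gamma|u|),$$
where the last term is determined by $z$. Given the polled action, the response has variance at least $c$, and no column of $\Pi_*$ vanishes. Hence $E|\Pi_*W_*^{-1}\xi|^2\ge c$ at every state, and
$$\mathcal D|\Phi|^2\ge c\gamma^2-C\gamma N|u|.$$
Summing over $t<T$ and applying the Cauchy–Schwarz inequality,
$$c\gamma\le C\,\mathcal E_T^{1/2}\Big(\frac1T\sum_{t<T}EN(t)^2\Big)^{1/2}+\frac C{\gamma T}.$$
Let $T\to\infty$. □

### C. Constant steps

**Theorem 1.** *Let $\epsilon>0$. There are $c,C>0$ such that, for all $\alpha\in(0,1]$, $\theta\in(0,1/n]$ and $t\ge0$,*
$$E|x(t)-x^*|^2\le C\big(e^{-c\gamma t}+\gamma\big),\qquad\liminf_{T\to\infty}\mathcal E_T\ge c\gamma,$$
*where $\gamma=\min(\alpha,\theta)$.*

*Proof.* We control the complement of $\Omega$ with
$$R_y=\sum_i(m/2-y_i)_+^2,\qquad R_x=\sum_i(m/2-nx_i)_+^2.$$
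Inequality (2) and convexity give, for every $\epsilon\ge0$,
$$\mathcal DR_x\le n\theta(R_y-R_x).\tag{7}$$
For $\epsilon>0$ we always have $w_i\ge\eta$. As $q_i\ge m$, Taylor's formula gives $\mathcal DR_y\le-2\eta\alpha R_y+\alpha^2$.

In Case I the set $\Omega^c$ is empty, and we put $R=0$. In Case II put $R=R_y+\eta R_x/(n\kappa_1)$, and in Case III put $R=R_y$. In each case,
$$\mathbf 1_{\Omega^c}\le CR,\qquad\mathcal DR\le-c\gamma R+C\gamma^2.$$
Let $V=U+MR$ with $M$ a large constant. By Proposition 2, $V\asymp N^2+R$ and
$$\mathcal DV\le-c\gamma V+C\gamma^2.\tag{8}$$
Iterating gives $EN(t)^2\le C(e^{-c\gamma t}+\gamma)$. This is the upper bound, and Lemma 3 gives the lower bound. □

### D. Time-varying steps

**Theorem 2.** *Let the admissible steps $\alpha_t,\theta_t$ be deterministic, with $\kappa_t$ monotone and $\sum_t\gamma_t=\infty$.*

*(a) If $\epsilon>0$ and $\sum_t\gamma_t^2<\infty$, then $x(t)\to x^*$ almost surely.*

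*(b) If $\epsilon=0$, all $\alpha_t<1$ and $\sum_t\alpha_t^2<\infty$, then $x(t)\to x^{opt}$ almost surely.*

*(c) If $\epsilon>0$, $\alpha_t=\alpha_0(t+1)^{-\mu}$ and $\theta_t=\theta_0(t+1)^{-\nu}$ with any $\mu,\nu\in[0,1)$, then $E|x(t)-x^*|^2=O(\gamma_t)$, with a constant that may depend on the schedule.*

*Proof.* By monotonicity, $\kappa_t$ eventually stays in one of the three cases. From then on, Proposition 2 shows that the numbers $\sup_z|U_{\kappa_{t+1}}-U_{\kappa_t}|$ are summable.

(a) Let $V_t=V_{\kappa_t}(z(t))$. By (8) and the Robbins–Siegmund theorem (Appendix A), $V_t$ converges and $\sum_t\gamma_tV_t<\infty$ almost surely. Hence $V_t\to0$.

(b) Fix $i$. The martingales $\sum_t\alpha_t(I_i-x_i)$ and $\sum_t\alpha_tI_i(v-p_i(x_i))$ are bounded in $L^2$, so they converge. If $\sum_t\alpha_tI_i<\infty$, then $y_i$ is bounded away from zero, and so is $x_i$ by (2). Then $\sum_t\alpha_tx_i=\infty$, which contradicts convergence of the first martingale.

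Thus $\sum_t\alpha_tI_i=\infty$ almost surely. The comparison fact in Appendix A gives $\liminf y_i\ge m$, and (2) gives $\liminf x_i\ge m/n$. So $z(t)\in\Omega$ eventually, and $\sum_t\gamma_t\mathbf 1_{\Omega^c}<\infty$. Apply the Robbins–Siegmund theorem to (6) and conclude as in (a).

(c) The bound $|\partial_\kappa U|\le CU/\kappa$ gives, for large $t$,
$$EV_{t+1}\le(1+C/t)\big[(1-c\gamma_t)EV_t+C\gamma_t^2\big].$$
Since $1/t=o(\gamma_t)$ and $\gamma_t/\gamma_{t+1}=1+O(1/t)$, the sequence $r_t=EV_t/\gamma_t$ eventually satisfies $r_{t+1}\le(1-c\gamma_t)r_t+C\gamma_t$ with new constants. It is therefore bounded. □

**Proposition 3.** *Let $n=2$ and $\epsilon>0$. There are strictly decreasing Lipschitz reward functions and non-increasing steps, with $\sum_t\gamma_t=\infty$ and $\sum_t(\alpha_t^2+\theta_t^2)<\infty$, for which $x(t)$, started at $(1/2,1/2)$, fails to converge with probability at least $0.99$.*

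*Proof.* Choose the rewards so that

- $q_1(r)\ge0.9$ and $q_2(1-r)\le0.1$ for $r\le0.55$;
- $q_1(r)\le0.1$ and $q_2(1-r)\ge0.9$ for $r\ge0.7$.

Fix $A$ with $e^{-\epsilon A/2}\le0.01$, and let $0<\rho\le1/(200A)$. Phase $k\ge1$ lasts $\lceil A\rho^{-k}\rceil$ steps. It uses $(\alpha,\theta)=(\rho^k,\rho^{k+1})$ if $k$ is odd and $(\rho^{k+1},\rho^k)$ if $k$ is even. These steps have the stated properties. Within a phase, each coordinate of the variable with the smaller step moves by at most $0.01$.

By Doob's inequality, the partial sums of $\alpha\xi$ within an odd phase $k$ stay below $0.005$ in norm, except with probability $O(A\rho^k)$. For small $\rho$, this holds in all odd phases with probability at least $0.99$. We work on that event.

Suppose that an odd phase starts with $x_1\le0.5$. After subtracting the partial sums, $y_1$ relaxes toward values of at least $0.895$, at a rate of at least $\alpha\epsilon/2$ per step. The phase therefore ends with $y_1\ge0.88$, and likewise with $y_2\le0.12$. Throughout the next phase, $S\ge0.87$ and $y_1/S\ge0.87$, so that phase ends with $x_1\ge0.86$.

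The same argument takes $x_1\ge0.86$ to $x_1\le0.14$ in two more phases, and the cycle repeats forever. □

### E. The threshold for forced exploration

**Theorem 3.** *Let $\epsilon=0$, so that $x^*=x^{opt}$ and $m=\min_ip_i(1)$, and let the steps be constant.*

*(a) For every $\bar\alpha<m$ there are $c,C>0$ such that, for all $\alpha\in(0,\bar\alpha]$ and $\theta\in(0,1/n]$,*
$$c\gamma\le\liminf_T\mathcal E_T\le\limsup_T\mathcal E_T\le C\gamma.$$

*(b) If $\alpha>m$, then $\langle\min_jx_j\rangle=0$ for every $\theta\in(0,1/n]$. In particular, $\liminf_T\mathcal E_T\ge(m/n)^2$.*

*Proof of (a).* Constants may depend on $\bar\alpha$. By (3), (6) and Lemma 3, it suffices to prove that $\langle\mathbf 1_{\Omega^c}\rangle\le C\gamma$. Fix an action $i$.

*Step 1: very small polling probabilities are rare.* Choose $s\in(1,2]$ with $(1-m)(1-\bar\alpha)^{-s}<1$. A penalty multiplies $y_i$ by $1-\alpha$, and a reward leaves $y_i\ge\alpha$. Hence
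$$\mathcal D(y_i^{-s})\le-cx_iy_i^{-s}+\alpha^{-s},\qquad\text{so}\qquad\langle x_iy_i^{-s}\rangle\le C\alpha^{-s}.\tag{9}$$
Suppose that $x_i(t+1)\le\sigma<\alpha\theta$ with $t\ge1$. By (2), $y_i(t)\le\sigma/\theta<\alpha$, so $i$ was not rewarded at time $t-1$. It follows that $x_i(t)\ge\theta y_i(t-1)\ge\theta y_i(t)$, and therefore $x_i(t)y_i(t)^{-s}\ge\theta^s\sigma^{1-s}$. By (9),
$$\langle\mathbf 1\{x_i\le\sigma\}\rangle\le C(\alpha\theta)^{-s}\sigma^{s-1}\le C\gamma^{-4}\sigma^{s-1}.\tag{10}$$
For $\sigma\ge\alpha\theta$ this bound is trivial.

For any set $\Lambda$ of states, $\mathbf 1_\Lambda\le\sigma^{-1}x_i\mathbf 1_\Lambda+\mathbf 1\{x_i\le\sigma\}$. Taking $\sigma=e^{-c/(2\gamma)}$ yields
$$\langle x_i\mathbf 1_\Lambda\rangle\le Ce^{-c/\gamma}\quad\Longrightarrow\quad\langle\mathbf 1_\Lambda\rangle\le C'\gamma.\tag{11}$$

*Step 2: Cases II and III.* Let $\lambda=m/4$ and $F=e^{-\lambda y_i/\alpha}$. Using $e^r\le1+r+r^2$ for $|r|\le1$,
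$$\mathcal DF\le-\lambda x_iF\,(3m/4-y_i).$$
The right side is at most $-cx_ie^{-\lambda m/(2\alpha)}$ if $y_i<m/2$, and at most $\lambda e^{-3\lambda m/(4\alpha)}$ otherwise. By (3),
$$\langle x_i\mathbf 1\{y_i<m/2\}\rangle\le Ce^{-c/\alpha}.$$
As $\alpha\asymp\gamma$, (11) gives $\langle R_y\rangle\le C\gamma$. Then (3) and (7) give $\langle R_x\rangle\le C\gamma$. Finally, $\mathbf 1_{\Omega^c}\le C(R_x+R_y)$.

*Step 3: Case I.* Let $M=2n/m$, $\lambda=M^{-2}$ and $F=\exp(-\lambda(x_i+M\kappa y_i)/\theta)$. The exponent changes by $-\lambda(a_i+MI_i(v-y_i))$, and $a_i\ge y_i-nx_i$. Therefore
$$\frac{E[F^+\mid z]}F\le e^{-\lambda a_i}\big(1-\lambda Mx_i(m-y_i)+\lambda x_i\big)\le\exp\big(-\lambda[y_i(1-Mx_i)+(n-1)x_i]\big).$$
So $\mathcal DF\le-\lambda x_iF/2$ if $x_i\le1/M$, and $\mathcal DF\le Ce^{-\lambda/(M\theta)}$ otherwise.

If $x_i<\eta=1/(4M)$, then $\kappa\le1/(4M^2)$ gives $F\ge e^{-\lambda/(2M\theta)}$. By (3), $\langle x_i\mathbf 1\{x_i<\eta\}\rangle\le Ce^{-c/\theta}$, and (11) completes the proof. □

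*Proof of (b).* We construct a rare sequence of responses that causes a very long period of neglect. Choose $i$ with $p_i(1)=m$. Fix $\zeta\in(0,1/n)$ and let $\mathcal A=\{\min_jx_j\ge\zeta\}$. It suffices to show that $\langle\mathbf 1_{\mathcal A}\rangle=0$. Constants may now depend on $\alpha,\theta,\zeta$.

We use two consequences of (1):
$$x_j^+\ge(1-\theta(S-y_j))x_j\ge e^{-S}x_j,\tag{12}$$
$$1-x_i^+\le(1-\theta y_i)(1-x_i)+(S-y_i).\tag{13}$$
The last inequality in (12) follows from $1-r\ge e^{-nr}$ on $[0,1-1/n]$.

Since $\alpha>p_i(1)$, we can choose $\beta>0$ so small that
$$\rho:=(1-\beta)(1-p_i(1-\beta))>1-\alpha,\qquad2\beta<\zeta,\qquad12\beta\le\alpha m\theta e^{-n}.$$
Fix $\rho_0\in(1-\alpha,\rho)$ and an integer $J$ with $(1-\theta\alpha)^{J-1}\le\beta/2$.

*Step 1: the sequence.* Let $k$ be large. From any state in $\mathcal A$, consider the following four stages, of total length $t_k\le2k$.

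1. The actions are polled cyclically for $\lceil3\alpha^{-1}\ln k\rceil$ rounds, and every poll is penalized.
2. Action $i$ is polled and rewarded $J$ times.
3. Action $i$ is polled and penalized $k$ times.
4. A fixed action other than $i$ is polled and rewarded $J$ times.

After stage 1 we have $S\le k^{-2}$, so $S-y_i\le k^{-2}$ during stages 2 and 3. The sum of $S$ over all four stages is at most $n^2/\alpha+2nJ+1/\alpha+1$. By (12), every $x_j$ stays above a constant independent of $k$. Each step of stages 1, 2 and 4 therefore has probability at least $c$.

Throughout stage 3, (13) gives
$$1-x_i\le(1-\theta\alpha)^{J-1}+(J+k)k^{-2}\le\beta,$$
so each of its steps has probability at least $\rho$. The whole sequence thus has probability at least $ck^{-C}\rho^k$. At its end,
$$y_i\le\rho_0^k,\qquad x_i\le(1-\theta\alpha)^{J-1}+J\rho_0^k\le\beta.$$

*Step 2: the period of neglect.* Restart the clock at this point. Let $\tau$ be the first time at which $i$ is polled, and let $T_k=\lfloor\beta\rho_0^{-k}\rfloor$. Up to time $\min(\tau,T_k)$, the estimate $y_i$ is constant and $x_i\le2\beta$, so the state is outside $\mathcal A$. Telescoping the update of $x_i$ gives
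$$\sum_{t\le\min(\tau,T_k)}S(t)x_i(t)\le\beta/\theta+(T_k+1)\rho_0^k\le3\beta/\theta.$$
Let $t<T_k$ and suppose that $\tau\ge t$. With conditional probability at least $m/2$, another action is polled and rewarded at time $t$. In that event $\tau\ge t+1$, and (12) gives $S(t+1)x_i(t+1)\ge\alpha e^{-n}x_i(t)$. Consequently,
$$P(\tau<T_k)=E\sum_{t<T_k}x_i(t)\mathbf 1\{\tau\ge t\}\le\frac{2e^n}{\alpha m}\cdot\frac{3\beta}\theta\le\frac12.$$

*Step 3: counting.* Call a time $t$ *special* if $z(t)\in\mathcal A$ and the state is outside $\mathcal A$ throughout $[t+t_k,\,t+t_k+T_k]$. By Steps 1 and 2,
$$P(t\text{ is special})\ge ck^{-C}\rho^k\,P(z(t)\in\mathcal A).$$
Any $T_k$ consecutive times contain at most $t_k$ special ones, since all of them lie fewer than $t_k$ steps after the first. Hence
$$\langle\mathbf 1_{\mathcal A}\rangle\le\frac{t_k}{ck^{-C}\rho^kT_k}\le Ck^{C+1}(\rho_0/\rho)^k.$$
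Let $k\to\infty$. The last assertion of (b) follows from $|u|\ge m/n-\min_jx_j$. □

## V. Comparison with the Earlier Scheme and the Reported Experiments

The scheme of [2], in the form used in [1], has $\epsilon=0$ and replaces the second update in (1) by $x=y/S$.

**Corollary 1.** *For this scheme, $c\alpha\le\liminf_T\mathcal E_T\le\limsup_T\mathcal E_T\le C\alpha$ for all $\alpha\in(0,1)$.*

*Proof.* Set $\gamma=\alpha$. We claim that $\langle N^2\rangle\le C\alpha$, which is trivial for $\alpha>m/2$. Let $\alpha\le m/2$. Since $a=0$, Case III of Proposition 2 gives (6) with $U=\chi H$. Inequality (9) is unchanged, and $x_i\ge y_i/n$ turns it into the final bound in (10). The estimate on $R_y$ in Step 2 of Theorem 3(a) then proves the claim.

For the lower bound, repeat Lemma 3 without the first term of $\Phi$. The drift is still $O(\alpha|u|)$, because $a=0$ gives $\Pi_*(y-y^*)=Su$. □

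These results account for the robustness reported in [1], at least in static environments. Fix $\epsilon>0$ and a ratio $\kappa\le1/n$. By Theorem 1, the long-run root mean squared error about $x^*$ is of order $\sqrt{\kappa\alpha}$, uniformly over $\alpha\in(0,1]$. Its average under a uniform prior on $\alpha$ is therefore of order $\sqrt\kappa$. For the earlier scheme, the corresponding average is of order one. Up to constants, the two-timescale automaton has the error of the earlier scheme run with step $\kappa\alpha$.

We have run no new simulations, but the published figures allow a rough check. For the case LONG/EXP4, Table II of [1] lists the losses $2.17$, $2.96$, $4.00$ and $5.57$ at $\kappa=1/50$, $1/20$, $1/10$ and $1/5$. Dividing by $\sqrt\kappa$ gives $15.3$, $13.2$, $12.6$ and $12.5$. This is consistent with the predicted scaling, although that experiment switches its rewards every 5000 steps and so also contains a tracking error.

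## VI. Conclusion

With forced exploration, the error of the automaton of [1] is governed by the smaller of its two steps, and the timescales need not be separated. Without exploration, the same law holds for $\alpha<\min_ip_i(1)$, and it fails for every $\theta$ when $\alpha>\min_ip_i(1)$.

Several points remain open. We have not treated equality in this threshold, or reward functions that vanish on an interval, such as the truncated linear example in [1]. Our constants are not optimized, and Theorem 3(b) concerns the long run, so the breakdown may take a very long time to appear. It would be useful to know how small $\epsilon$ can be, as a function of $\theta$, when $\alpha$ exceeds the threshold.

## Appendix A: Two Convergence Facts

*The Robbins–Siegmund theorem* [18]. Let $V_t,A_t,B_t$ be non-negative and adapted to a filtration $(\mathcal H_t)$, with
$$E[V_{t+1}\mid\mathcal H_t]\le V_t+A_t-B_t.$$
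Then, almost surely on $\{\sum_tA_t<\infty\}$, the sequence $V_t$ converges and $\sum_tB_t<\infty$.

*A comparison fact.* Suppose that $r_{t+1}\ge(1-\beta_t)r_t+\beta_tm+\zeta_t$, where $\beta_t\in[0,1]$, $\sum_t\beta_t=\infty$ and $\sum_t\zeta_t$ converges. Then $\liminf r_t\ge m$.

To see this, let $Z_t=\sum_{s\ge t}\zeta_s$, which tends to zero. The sequence $\tilde r_t=r_t+Z_t$ satisfies $\tilde r_{t+1}\ge(1-\beta_t)\tilde r_t+\beta_t(m+Z_t)$. For any $m'<m$ and all large $t$, the quantity $(m'-\tilde r_t)_+$ therefore contracts by the factor $1-\beta_t$, so it tends to zero.
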